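\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\est}{\widehat{V\varphi}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{Nonlinear minimax state estimates for Neumann problems with nonnegative inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the solution of an elliptic Neumann problem whose source and boundary flux are known only to be nonnegative. The noise has an unknown bounded correlation operator, and may be dependent and heavy-tailed. We construct an explicit nonlinear estimate which uses neither a bound on the inputs nor any information about the noise. Near every input and at every noise level, its mean-squared error is within a constant factor of the least error attainable under Gaussian white noise of known intensity. If the noise level is known, the data also yield a guaranteed error bound of the same order. For inputs of bounded mass in dimension $d\le3$ and noise level $\eps$, the minimax squared error has order $\eps^{8/(4+d)}$, while affine estimates attain only $\eps^{(4-d)/2}$. Without the sign condition no estimate improves on the affine order. The results hold for measurable coefficients on Lipschitz domains.
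\end{abstract}

\section{Introduction}

This paper develops minimax state estimation for Neumann problems beyond the class of affine estimates. Let $\varphi$ solve $N\varphi=f_1$, $\delta\varphi=f_0$, where $N$ is an elliptic operator and $\delta$ is its conormal derivative. Given $y=K\varphi+\eta$ and a linear operator $V$, one looks for an estimate $\U(y)$ which makes
\[
\sup_{G,\,G_1}E\|V\varphi-\U(y)\|^2
\]
small. Here the inputs $[f_0,f_1]$ range over a set $G$, and the correlation operator of $\eta$ ranges over a set $G_1$.

Zhuk and Nakonechnii \cite{ZN} studied this mixed description of uncertainty for affine $\U$ and centrally symmetric convex $G$, which they allowed to be unbounded. In applications they mention, such as source estimation and air quality monitoring, the most reliable prior information is of another kind: emissions are nonnegative, while their size and location are unknown. Then $G$ is a cone. The bias of an affine estimate over $G$ controls the bias of its linear part over $G-G$, so affine estimates cannot exploit the sign. We ask what other estimates can achieve when only second moments of the noise are bounded.

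Earlier results for this kind of noise favour linear methods. Krivosheev \cite{Kr} and Osipenko \cite{Os} showed that they are exactly optimal for diagonal problems on ellipsoids. Juditsky and Nemirovski \cite{JN1} showed that they are optimal up to logarithms on a large family of symmetric sets. The classical nonlinear gains need more information about the noise. Wavelet thresholding \cite{DJ} mimics an oracle, at a logarithmic cost, under Gaussian noise. The logarithm disappears for tree-structured oracles \cite{Do,BM}, again under Gaussian noise. Polyhedral estimates \cite{JN2} are calibrated by tail bounds, and their error bound depends on $G$ only through $G-G$. With polynomial tails the rates for sparse vectors deteriorate by a power, even for independent errors \cite{CCNT}. The closest positive results concern least squares under shape constraints, which tolerates independent heavy-tailed errors \cite{HW}. We shall see that least squares fails in the present model.

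The contributions of the paper are the following.
\begin{itemize}
\item An explicit estimate, with no parameter depending on the inputs or the noise, which satisfies an oracle inequality without logarithms for \emph{every realisation} of the noise (Theorem~\ref{t:path}).
\item The order of the local minimax error at \emph{every} nonnegative input. It is attained by this estimate, and it is the same for arbitrary noise with bounded correlation operator as for Gaussian white noise (Theorem~\ref{t:main}).
\item An a posteriori error bound of this order, valid uniformly over the whole cone of inputs (Theorem~\ref{t:post}).
\item Proofs that affine estimates lose a power of the noise level, that all estimates lose the same power without the sign condition, and that nonnegative least squares has infinite worst-case error for $d=2,3$ (Theorem~\ref{t:rates}, Proposition~\ref{p:ls}).
\end{itemize}
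For $K=V=I$ the answer is simple to state. Regard the source and the flux together as one measure $f$. At noise level $\eps$, the local minimax squared error at $f$ has the order of
\[
\eps^2\Big(1+\#\big\{\text{dyadic cubes }Q\text{ of side }r_Q\le1:\ r_Q^{2-d/2}f(Q)\ge\eps\big\}\Big).
\]

The mechanism is that the mass of a nonnegative input near a cube bounds everything it produces at finer scales in that cube. Fine-scale data can therefore be clipped at a level estimated from coarser data, and the errors in these levels contract from one scale to the next. This property is a local relative of the polished tail condition of \cite{SVZ}. We also borrow the counting of cubes from \cite{BS}, the use of finite propagation speed from \cite{CGT}, and the aim of a benchmark for each individual function from \cite{CL}. We have not found the clipping construction or the results above in the literature.

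Section~\ref{s:neumann} collects facts about the Neumann problem, and Section~\ref{s:problem} states the estimation problem. Section~\ref{s:main} contains the main results, Section~\ref{s:appl} applies them, and Section~\ref{s:concl} concludes.

\textbf{Notation.} The inner product and norm of $H_0=L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\|\cdot\|_Q$ is the norm of $L^2(Q\cap\Omega)$. The Euclidean norm of a vector or sequence is $|\cdot|$, and $\delta_x$ is the Dirac mass at $x$. We write $u\lesssim v$ if $u\le Cv$, and $u\asymp v$ if also $v\lesssim u$. Constants depend only on $\Omega$, the operator $N$, and the exponents $a,b$ in \eqref{e:ab}.

\section{The Neumann problem with measure data}\label{s:neumann}

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain with closure $X$. On $H^1(\Omega)$ consider the form
\[
\mathfrak a(\phi,\psi)=\int_\Omega\big(\mathsf A\nabla\phi\cdot\nabla\psi+\mu\phi\psi\big)\,dx ,
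\]
where $\mu>0$ is a constant and $\mathsf A(x)$ is symmetric, measurable, bounded and uniformly positive definite. The Neumann problem $N\varphi=f_1$, $\delta\varphi=f_0$ means that
\[
\mathfrak a(\varphi,\psi)=\int_X\psi\,df\quad\forall\psi\in H^1(\Omega),\qquad f:=f_1\,dx+f_0\,dS .
\]
Let $L$ be the self-adjoint operator of $\mathfrak a$ in $H_0$. Put $L_0=L-\mu$ and $P_t=e^{-tL}$. Note that $L_01=0$. We use two known facts.
\begin{itemize}
\item[(F1)] $P_t$ has a continuous kernel on $X\times X$, and $0\le p_t(x,z)\le Ct^{-d/2}e^{-|x-z|^2/(Ct)}$ for all $t>0$. See \cite{GS}; for $t\ge1$ the bound is due to the factor $e^{-\mu t}$.
\item[(F2)] $(\cos(u\sqrt{L_0})\phi,\psi)=0$ whenever the supports of $\phi,\psi\in H_0$ are more than $C|u|$ apart \cite{Si}.
\end{itemize}
By (F1), a finite signed measure $g$ on $X$ satisfies
\begin{equation}\label{e:ultra}
\|P_tg\|\lesssim t^{-d/4}|g|(X),\qquad t>0 .
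\end{equation}
Moreover, $\|P_tg\|$ decays exponentially as $t\to\infty$. Hence
\[
L^{-c}g=\Gamma(c)^{-1}\int_0^\infty t^{c-1}P_tg\,dt
\]
belongs to $H_0$ for $c>d/4$, and $x\mapsto L^{-c}\delta_x$ is continuous. In particular $L^{-1}$ is a Hilbert--Schmidt operator and $D(L)\subset C(X)$. Thus measures belong to the Hilbert space $\HH:=D(L)^\star$, on which functions of $L$ act. The pairing of $\HH$ with $D(L)$ is written $\langle\cdot,\cdot\rangle$. For any finite measure $f$ we call $\varphi=L^{-1}f$ the \emph{state} with input $f$. For square integrable $f_0,f_1$ this is the variational solution.

Since $(1+r^2L)^{-1}=\int_0^\infty e^{-u}P_{r^2u}\,du$, \eqref{e:ultra} gives $\|(1+r^2L)^{-1}\delta_x\|\lesssim r^{-d/2}$. Factoring out one or two such resolvents we get, for $0<r\le1$,
\begin{equation}\label{e:mult}
\begin{split}
\|\Phi(r\sqrt{L_0})\delta_x\|&\lesssim r^{-d/2}\sup_\lambda(1+\lambda^2)|\Phi(\lambda)|,\\
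|\Phi(r\sqrt{L_0})(x,z)|&\lesssim r^{-d}\sup_\lambda(1+\lambda^2)^2|\Phi(\lambda)| .
\end{split}
\end{equation}
The kernel in the second line is continuous whenever the supremum is finite.

\section{Problem statement}\label{s:problem}

Fix exponents
\begin{equation}\label{e:ab}
\frac d4<a\le1\le b<1+\frac d4,\qquad s:=2a-\frac d2,\quad\beta:=2b-\frac d2 ,
\end{equation}
so that $0<s\le\beta$. Put $K=L^{1-b}$ and $V=L^{1-a}$. We observe
\begin{equation}\label{e:obs}
y=K\varphi+\eta=L^{-b}f+\eta
\end{equation}
and estimate $V\varphi=L^{-a}f$. The basic case is $a=b=1$. For $b>1$ the operator $K$ is compact, and for $a<1$ we estimate a derivative of the state. The uncertainty is described as follows.
\begin{itemize}
\item The input $f$ belongs to the cone $G_+$ of all finite nonnegative measures on $X$.
\item The noise belongs to the class $G_1(\eps)$ of zero-mean random elements of $\HH$ with correlation operator $R_\eta\le\eps^2I$, that is,
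\[
E\langle\eta,\psi\rangle^2\le\eps^2\|\psi\|^2\qquad\forall\psi\in D(L).
\]
\end{itemize}
Gaussian white noise of intensity $\eps$ belongs to $G_1(\eps)$, because $L^{-1}$ is Hilbert--Schmidt.

\begin{definition}
An \emph{estimate} is a Borel map $\U:\HH\to H_0$. Its worst-case error on a set $G$ of inputs is given by
\[
\sigma^2(\U,G):=\sup_{f\in G,\ \eta\in G_1(\eps)}E\|V\varphi-\U(y)\|^2 .
\]
The \emph{minimax error} $\hat\sigma(G)$ is the infimum of $\sigma(\U,G)$ over all estimates. The infimum over affine estimates is denoted by $\hat\sigma_{\rm aff}(G)$.
\end{definition}

\begin{remark}
In \cite{ZN} one observes $y(t)=C(t)\varphi+\eta(t)$ in $L^2(0,T;H)$. Suppose that $R_\eta\le\gamma^2I$ on this space and that $\int_0^T\|C(t)\psi\|_H^2\,dt\ge\omega\|K\psi\|^2$ for all $\psi$. For $b=1$ the last condition is the coercivity used in the convergence results of \cite{ZN}. The map $C(\cdot)\psi\mapsto K\psi$ extends to an operator of norm at most $\omega^{-1/2}$. Applying it to $y(\cdot)$ gives \eqref{e:obs} with $\eps^2=\gamma^2/\omega$.
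\end{remark}

Let $\D_j$, $j\ge0$, be the set of half-open dyadic cubes of side $r_j=2^{-j}$ which meet $X$. Let $\D=\bigcup_j\D_j$, and let $r_Q$ be the side of $Q$. Our aim is to show that the difficulty of the problem near an input $f\in G_+$ is measured by
\begin{equation}\label{e:R}
R(f,\eps):=\eps^2+\sum_{Q\in\D}r_Q^{2s}\min\{f(Q),\,\eps r_Q^{-\beta}\}^2 .
\end{equation}

\section{Main results}\label{s:main}

We first construct the estimate and bound its error for a fixed realisation of the noise. We then prove that it is locally minimax, and finally derive an a posteriori error bound.

\subsection{Construction of the estimate}

Local masses of $f$ will be measured by test functions which are nonnegative, locally supported, and in the domain of a power of $L$. Smooth cut-offs do not qualify, because the coefficients and the boundary are rough. The next two lemmas provide substitutes.

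\begin{lemma}\label{l:J}
There are an even Schwartz function $F$, with $F\ge1/4$ on $[0,1]$, and a constant $\ell\ge1$ with the following property. For $0<r\le1$ the kernel of $J_r:=F(r\sqrt{L_0})$ vanishes for $|x-z|>\ell r$, and
\[
\int_\Omega J_r(x,z)\,dz=1,\qquad\int_\Omega\max\{-J_r(x,z),0\}\,dz\le2^{-7}\qquad(x\in X).
\]
\end{lemma}

\begin{proof}
Let $\vartheta\ge0$ be smooth, even, supported in $[-1,1]$ and equal to $1$ near $0$. Put
\[
F_n(\lambda)=c_n\int\vartheta(u/n)e^{-u^2/4}\cos(u\lambda)\,du ,
\]
with $c_n$ chosen so that $F_n(0)=1$. Then $\sup_\lambda(1+\lambda^2)^2|F_n(\lambda)-e^{-\lambda^2}|=o(n^{-d})$ as $n\to\infty$.

By (F2) the kernel of $F_n(r\sqrt{L_0})$ vanishes for $|x-z|>Cnr$. It has integral $1$ because $L_01=0$. The kernel of $e^{-r^2L_0}$ is nonnegative, so by \eqref{e:mult} the kernel of $F_n(r\sqrt{L_0})$ is at least $-o(n^{-d})r^{-d}$. Its negative part therefore has integral $o(1)$, uniformly in $x$ and $r$. Take $F=F_n$ with $n$ large.
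\end{proof}

\begin{lemma}\label{l:chi}
For each $Q\in\D$ there is $\chi_Q\in D(L^3)$ such that $0\le\chi_Q\le2$ on $X$,
\[
\chi_Q(x)\ge1\ \text{ if }\dist(x,Q)\le\ell r_Q,\qquad\chi_Q(x)=0\ \text{ if }\dist(x,Q)>6\ell r_Q ,
\]
and, for all coefficients $\xi_Q$ and all $\psi\in H_0$,
\begin{align}
\Big\|L^c\sum_{Q\in\D_j}\xi_Q\chi_Q\Big\|&\lesssim r_j^{d/2-2c}|\xi|,&&0\le c\le3,\label{e:level}\\
\sum_{Q\in\D}r_Q^{4c-d}(\psi,L^c\chi_Q)^2&\lesssim\|\psi\|^2,&&c\in\{a,b\}.\label{e:bessel}
\end{align}
\end{lemma}

\begin{proof}
We correct the small negative part of a smoothed indicator by further smoothed indicators at finer scales. Write $r=r_Q$ and $\theta=2^{-7}$. For $i\ge0$ put
\[
X_i=\{x\in X:\dist(x,Q)\le(6-4\cdot2^{-i})\ell r\},\qquad h_i=J_{2^{-i}r}1_{X_i},
\]
and define $\chi_Q=\sum_{i\ge0}\theta^ih_i$. By Lemma~\ref{l:J} we have $-\theta\le h_i\le1+\theta$, and
\[
h_i(x)=1\ \text{ if }\dist(x,Q)\le(6-5\cdot2^{-i})\ell r,\qquad
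h_i(x)=0\ \text{ if }\dist(x,Q)>(6-3\cdot2^{-i})\ell r .
\]
So if $i$ is the first index with $h_i(x)\ne0$, all later functions equal $1$ at $x$. Then $\chi_Q(x)\ge-\theta^{i+1}+\theta^{i+1}=0$. The other pointwise claims are immediate.

By the spectral theorem $\|L^3h_i\|\lesssim2^{6i}r^{d/2-6}$. Since $2^6\theta<1$, it follows that $\chi_Q\in D(L^3)$ and $\|L^3\chi_Q\|\lesssim r^{d/2-6}$. The operator $L$ does not enlarge supports, and the supports of the $\chi_Q$, $Q\in\D_j$, have bounded overlap. This gives \eqref{e:level} for $c=0$ and $c=3$, and interpolation gives the other cases.

For a finitely supported sequence $\xi$ let $\xi^j$ be its restriction to $\D_j$, and put $\psi_j=r_j^{2c-d/2}L^c\sum_{Q\in\D_j}\xi_Q\chi_Q$. For $i\le j$, \eqref{e:level} yields
\[
|(\psi_i,\psi_j)|\le\|L^{1/4}\psi_i\|\,\|L^{-1/4}\psi_j\|\lesssim2^{-(j-i)/2}|\xi^i|\,|\xi^j| .
\]
Hence $\|\sum_j\psi_j\|\lesssim|\xi|$, which is the dual form of \eqref{e:bessel}.
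\end{proof}

By bounded overlap and \eqref{e:mult} there is a constant $\kappa\ge1$ such that
\[
\sum_{Q\in\D_j}\chi_Q\le\kappa,\qquad\|J_{r_j}\delta_x\|\le\kappa r_j^{-d/2}\qquad(j\ge0,\ x\in X).
\]
Fix an integer $k\ge3$ with
\begin{equation}\label{e:k}
\kappa2^{-ks}\le1/2 .
\end{equation}
For $Q\in\D_j$ we write $Q'\prec Q$ if $Q'\in\D_{j+k}$ and $Q'\subset Q$.

For $f\in G_+$ define the local masses $m_Q=\int\chi_Q\,df$. Since $6\cdot2^{-k}\le1$, we have $\sum_{Q'\prec Q}\chi_{Q'}\le\kappa\chi_Q$. Also $\|J_{r_Q}\delta_z\|_Q\le\kappa r_Q^{-d/2}\chi_Q(z)$ for all $z\in X$. Integrating both inequalities against $f\ge0$ gives
\begin{equation}\label{e:dom}
\big|(m_{Q'})_{Q'\prec Q}\big|\le\kappa m_Q,\qquad\|J_{r_Q}f\|_Q\le\kappa r_Q^{-d/2}m_Q .
\end{equation}
These are the inequalities which the estimate imposes on the data.

Let $\Pi_0$ and $\Pi_j$, $j\ge1$, be the spectral projections of $\sqrt{L_0}$ for the intervals $[0,1]$ and $(2^{j-1},2^j]$. The operator $J_{r_j}$ is invertible on the range of $\Pi_j$, so we may put $S_j=L^{-a}J_{r_j}^{-1}\Pi_j$. These operators have mutually orthogonal ranges, and
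\begin{equation}\label{e:synth}
\|S_j\|\lesssim r_j^{2a},\qquad V\varphi=\sum_{j\ge0}S_jJ_{r_j}f .
\end{equation}
Finally, for a vector $z$ of a Hilbert space, let $\clip(z,\rho)$ be its projection onto the closed ball of radius $\rho$ centred at $0$.

\begin{definition}
Given $y\in\HH$, put $Z_Q=\langle y,L^b\chi_Q\rangle$ and $Y_j=L^bJ_{r_j}y$. The \emph{cascade estimate} $\est$ is computed as follows.
\begin{enumerate}
\item For $Q\in\D_j$ with $j<k$, set $\hat m_Q=Z_Q$.
\item Proceeding from large cubes to small ones, set
\[
(\hat m_{Q'})_{Q'\prec Q}=\clip\big((Z_{Q'})_{Q'\prec Q},\ \kappa|\hat m_Q|\big).
\]
\item Define $\hat u_j\in H_0$ on each $Q\in\D_j$ by clipping in $L^2(Q\cap\Omega)$:
\[
\hat u_j|_Q=\clip\big(Y_j|_Q,\ \kappa r_j^{-d/2}|\hat m_Q|\big).
\]
\item Set $\est=\sum_{j\ge0}S_j\hat u_j$.
\end{enumerate}
\end{definition}

By \eqref{e:k} we have $\sum_Qr_Q^{2s}\hat m_Q^2<\infty$. So the last series converges for every $y$ and defines a Borel map. The construction depends only on $L$, $a$ and $b$.

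We measure the noise locally by
\[
n_Q^2=\sum_{Q'\prec Q}\langle\eta,L^b\chi_{Q'}\rangle^2+r_Q^d\|L^bJ_{r_Q}\eta\|_Q^2,\qquad
n_*^2=\sum_{j<k}\sum_{Q\in\D_j}\langle\eta,L^b\chi_Q\rangle^2 .
\]

\begin{theorem}\label{t:path}
Let $\Delta^2=\sum_Qr_Q^{2s}(\hat m_Q-m_Q)^2$. For every $f\in G_+$ and every $\eta\in\HH$,
\begin{equation}\label{e:path}
\|\est-V\varphi\|^2+\Delta^2\lesssim n_*^2+\sum_{Q\in\D}r_Q^{2s}\min\{m_Q,n_Q\}^2 .
\end{equation}
\end{theorem}

Thus in each cube the estimate pays for the smaller of the signal and the noise, although it knows neither.

\begin{proof}
The map $\clip$ is $1$-Lipschitz in each argument. So if $\|z\|\le\rho$, then
\begin{equation}\label{e:clip}
\|\clip(z+\zeta,\rho')-z\|\le|\rho'-\rho|+\min\{2\rho,\|\zeta\|\}.
\end{equation}
Put $e_Q=\hat m_Q-m_Q$. We have $Z_Q=m_Q+\langle\eta,L^b\chi_Q\rangle$ and $Y_j=J_{r_j}f+L^bJ_{r_j}\eta$. Therefore \eqref{e:dom} and \eqref{e:clip} give, for $Q\in\D_j$,
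\begin{align}
\big|(e_{Q'})_{Q'\prec Q}\big|&\le\kappa|e_Q|+2\kappa\min\{m_Q,n_Q\},\label{e:rec}\\
r_j^{d/2}\|\hat u_j-J_{r_j}f\|_Q&\le\kappa|e_Q|+2\kappa\min\{m_Q,n_Q\}.\label{e:det}
\end{align}
Let $\Theta^2$ be the last sum in \eqref{e:path}, and let $\Delta_n^2$ be the part of $\Delta^2$ coming from $\D_0,\dots,\D_n$. Each cube of $\D_{j+k}$ lies in exactly one cube of $\D_j$. Multiply \eqref{e:rec} by $2^{-ks}r_Q^s$ and use Minkowski's inequality and \eqref{e:k}. This gives
\[
\Delta_n\le n_*+\tfrac12\Delta_n+\Theta .
\]
Hence $\Delta\le2n_*+2\Theta$. By \eqref{e:synth}, \eqref{e:det} and the identity $4a-d=2s$,
\[
\|\est-V\varphi\|^2\lesssim\sum_jr_j^{4a}\|\hat u_j-J_{r_j}f\|^2\lesssim\Delta^2+\Theta^2 .\qedhere
\]
\end{proof}

\subsection{The local minimax error}

Put $\tau_Q=\eps r_Q^{-\beta}$ and $w_Q=r_Q^{s-\beta}$, so that $\tau_Qr_Q^s=\eps w_Q$. We write $\tau_j,w_j$ for their values on $\D_j$. Call $Q$ \emph{active} if $f(Q)\ge\tau_Q$. The set $\A(f,\eps)$ of active cubes is finite, and it contains all ancestors of its members.

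\begin{lemma}\label{l:R}
Let $f,f'\in G_+$ have states $\varphi,\varphi'$, and let $\Lambda\ge1$. Then
\begin{gather}
R(f,\eps)\asymp\eps^2\Big(1+\sum_{Q\in\A(f,\eps)}w_Q^2\Big)\asymp\eps^2+\sum_{Q\in\D}r_Q^{2s}\min\{m_Q,\tau_Q\}^2,\label{e:R1}\\
R(f',\eps)\lesssim R(f,\eps)+\|V\varphi'-V\varphi\|^2,\label{e:R2}\\
\Lambda^{s/\beta}R(f,\eps)\lesssim R(f,\Lambda\eps)\le\Lambda^2R(f,\eps).\label{e:R3}
\end{gather}
\end{lemma}

\begin{proof}
Put $W(\eps)=1+\sum_{\A(f,\eps)}w_Q^2$. A maximal inactive cube $Q_0$ either belongs to $\D_0$ or is a child of an active cube. Summing over these cubes,
\begin{equation}\label{e:max}
\sum_{Q_0}w_{Q_0}^2\lesssim W(\eps).
\end{equation}
An active cube contributes $\eps^2w_Q^2$ to \eqref{e:R}. The subcubes of $Q_0$ together contribute at most $\sum_{i\ge0}2^{-2is}r_{Q_0}^{2s}f(Q_0)^2\lesssim\eps^2w_{Q_0}^2$. This proves the first equivalence in \eqref{e:R1}. The second follows from $f(Q)\le m_Q\le2\sum f(Q')$, where the sum is over the boundedly many cubes of the same size within distance $6\ell r_Q$ of $Q$.

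Let $m'_Q$ be the local masses of $f'$. Then $m_Q'-m_Q=(V\varphi'-V\varphi,L^a\chi_Q)$. So \eqref{e:R2} follows from the last expression in \eqref{e:R1} and from \eqref{e:bessel}.

The upper bound in \eqref{e:R3} is clear. For the lower bound, let $Q_0$ be a maximal inactive cube at level $\Lambda\eps$. The number of its subcubes of side $2^{-i}r_{Q_0}$ which are active at level $\eps$ is at most $\Lambda2^{-i\beta}$. Being an integer, it is also at most $(\Lambda2^{-i\beta})^{2-s/\beta}$. Hence the sum of $w_Q^2$ over all such subcubes is at most
\[
w_{Q_0}^2\sum_{i\ge0}(\Lambda2^{-i\beta})^{2-s/\beta}\,2^{2i(\beta-s)}\lesssim\Lambda^{2-s/\beta}w_{Q_0}^2 .
\]
By \eqref{e:max} at level $\Lambda\eps$ we get $W(\eps)\lesssim\Lambda^{2-s/\beta}W(\Lambda\eps)$, which is the claim.
\end{proof}

The least favourable perturbations are obtained by letting a part of the input diffuse for a short time.

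\begin{lemma}\label{l:spread}
There is a constant $c_*$ with the following property. Let $\nu$ be a nonnegative measure carried by $Q\in\D_j$, let $t_j=c_*r_j^2$, and let $g=P_{t_j}\nu-\nu$. Then
\[
\|L^{-b}g\|\lesssim r_j^\beta\,\nu(X),\qquad\|L^{-a}g\|\gtrsim r_j^s\,\nu(X).
\]
\end{lemma}

\begin{proof}
By \eqref{e:ultra} and \eqref{e:level}, $(\chi_Q,P_{t_j}\nu)\le Cc_*^{-d/4}\nu(X)$. Choose $c_*$ so that this is at most $\nu(X)/2$. Since $\int\chi_Q\,d\nu\ge\nu(X)$,
\[
\nu(X)/2\le|(L^{-a}g,L^a\chi_Q)|\lesssim r_j^{-s}\|L^{-a}g\| .
\]
This proves the second bound.

For $c\in\{a,b\}$ the integral formula for $L^{-c}$ gives, almost everywhere,
\begin{equation}\label{e:point}
|L^{-c}g|\lesssim\int_0^\infty q_{c,j}(u)P_u\nu\,du,\qquad q_{c,j}(u)=\big|u^{c-1}-(u-t_j)^{c-1}1_{u>t_j}\big| .
\end{equation}
As $u\to\infty$ we have $q_{c,j}(u)=O(u^{c-2})$, and $q_{1,j}$ vanishes for $u>t_j$. By scaling,
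\begin{equation}\label{e:q}
\int_0^\infty q_{c,j}(u)u^{-p}\,du=C_{c,p}\,r_j^{2c-2p}<\infty
\end{equation}
whenever $c-1<p<c$, and also for $c=1$, $p=0$. By \eqref{e:ab} we may take $c=b$ and $p=d/4$. The first bound then follows from \eqref{e:ultra}.
\end{proof}

For $f\in G_+$ with state $\varphi$, define the neighbourhood
\[
G(f,\eps)=\{f'\in G_+:\ \|V\varphi'-V\varphi\|^2\le R(f,\eps)\}.
\]

\begin{theorem}\label{t:main}
Let $f\in G_+$ and $\eps>0$.
\begin{itemize}
\item[(i)] For every $\eta\in G_1(\eps)$, the cascade estimate satisfies $E\|\est-V\varphi\|^2\lesssim R(f,\eps)$.
\item[(ii)] If $\eta$ is Gaussian white noise of intensity $\eps$, then every estimate $\U$ satisfies
\[
\sup_{f'\in G(f,\eps)}E\|\U(K\varphi'+\eta)-V\varphi'\|^2\gtrsim R(f,\eps).
\]
If $\A(f,\eps)\ne\varnothing$, the supremum may be restricted to inputs with $f'(X)\le f(X)$.
\end{itemize}
Consequently
\[
\hat\sigma^2\big(G(f,\eps)\big)\asymp\sigma^2\big(\est,G(f,\eps)\big)\asymp R(f,\eps),
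\]
with constants independent of $f$ and $\eps$.
\end{theorem}

\begin{proof}
(i) We have $(L^bJ_r\eta)(x)=\langle\eta,L^bJ_r\delta_x\rangle$, and $\|L^bJ_r\delta_x\|\lesssim r^{-2b-d/2}$ by \eqref{e:mult}. Together with \eqref{e:level} this gives
\[
En_Q^2\lesssim\eps^2r_Q^{d-4b}=\tau_Q^2,\qquad En_*^2\lesssim\eps^2 .
\]
Take expectations in \eqref{e:path}, use $E\min\{m_Q^2,n_Q^2\}\le\min\{m_Q^2,En_Q^2\}$, and apply \eqref{e:R1}.

(ii) Write $\A=\A(f,\eps)$ and $R=R(f,\eps)$. Suppose first that $\A\ne\varnothing$. Then $\A$ meets $\D_0$, so $R\asymp\eps^2\sum_\A w_Q^2$.

\emph{Step 1: a family of nonnegative inputs.} Let $0<c_1\le1-2^{-\beta}$ be a constant, to be fixed in Step 2. For $Q\in\A\cap\D_j$ put
\[
\nu_Q=c_1\frac{\tau_Q}{f(Q)}f|_Q,\qquad g_Q=P_{t_j}\nu_Q-\nu_Q,\qquad v_Q=L^{-a}g_Q,\qquad\psi_Q=L^{-b}g_Q .
\]
The active cubes containing a given point, if there are any, form a chain $Q_0\supset\dots\supset Q_n$ with $Q_j\in\D_j$. Here $f(Q_j)\ge f(Q_n)\ge\tau_n$. Therefore
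\[
c_1\sum_{j\le n}\frac{\tau_j}{f(Q_j)}\le c_1\sum_{j\le n}2^{-(n-j)\beta}\le1 ,
\]
which means that $\sum_\A\nu_Q\le f$. It follows that
\[
f_\theta=f+\sum_{Q\in\A}\theta_Qg_Q,\qquad\theta\in[0,1]^\A,
\]
is nonnegative. Its mass is at most $f(X)$, because $P_t1\le1$. By Lemma~\ref{l:spread},
\begin{equation}\label{e:diag}
\|\psi_Q\|\lesssim\eps,\qquad\sum_{Q\in\A}\|v_Q\|^2\gtrsim c_1^2R .
\end{equation}

\emph{Step 2: interaction of the perturbations.} We claim that
\begin{equation}\label{e:gram}
\sum_{Q,Q'\in\A}|(v_Q,v_{Q'})|\lesssim c_1^2R .
\end{equation}
Let $\A_i=\A\cap\D_i$ and $\nu_i=\sum_{Q\in\A_i}\nu_Q$. Each cube of $\D_i$ has $\nu_i$-mass at most $c_1\tau_i$. So (F1) gives
\[
\sup_XP_u\nu_i\lesssim c_1\tau_i\,(u^{-d/2}+r_i^{-d}).
\]
For $i\le j$ we obtain from \eqref{e:point}
\begin{align*}
\sum_{Q\in\A_i,\,Q'\in\A_j}|(v_Q,v_{Q'})|
&\lesssim\iint q_{a,i}(u)\,q_{a,j}(u')\Big(\int P_{u+u'}\nu_i\,d\nu_j\Big)du\,du'\\
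&\lesssim c_1^2\tau_i\tau_j\,\#\A_j\iint q_{a,i}(u)\,q_{a,j}(u')\big((u+u')^{-d/2}+r_i^{-d}\big)\,du\,du' .
\end{align*}
Put $\alpha=\min\{s,d\}/4$. Then $0\le d/4-\alpha<d/4+\alpha<a$, and
\[
(u+u')^{-d/2}\le u^{-d/4-\alpha}(u')^{-d/4+\alpha}.
\]
By \eqref{e:q} the last double integral is at most a constant times
\[
r_i^{s-2\alpha}r_j^{s+2\alpha}+r_i^{s-d/2}r_j^{s+d/2}\le2\cdot2^{-2\alpha(j-i)}r_i^sr_j^s .
\]
Since $s\le\beta$, we have $\tau_ir_i^s=\eps w_i\le\eps w_j$. Hence the pair $(i,j)$ contributes at most $Cc_1^2\,2^{-2\alpha(j-i)}\eps^2w_j^2\,\#\A_j$. Summing over $i\le j$ proves \eqref{e:gram}.

Now fix $c_1$ so small that the left side of \eqref{e:gram} is at most $R$. Then $f_\theta\in G(f,\eps)$ for all $\theta$.

\emph{Step 3: the Bayes risk.} We use the argument of the van Trees inequality \cite{GL}. Let the $\theta_Q$ be independent of each other and of $\eta$, with density $\varpi(u)=2\sin^2(\pi u)$ on $[0,1]$. Let $\varphi_\theta$ be the state of $f_\theta$, and let $y=K\varphi_\theta+\eta$. Take as reference measure the product of Lebesgue measure and the law of $K\varphi+\eta$. Then $(\theta,y)$ has density
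\[
\prod_Q\varpi(\theta_Q)\cdot\exp\Big(\frac{\langle y-K\varphi,\psi_\theta\rangle}{\eps^2}-\frac{\|\psi_\theta\|^2}{2\eps^2}\Big),\qquad\psi_\theta=\sum_Q\theta_Q\psi_Q ,
\]
where the pairing is a Wiener integral. Its logarithmic derivative in $\theta_Q$ is
\[
\Xi_Q=\frac{\varpi'(\theta_Q)}{\varpi(\theta_Q)}+\frac{\langle\eta,\psi_Q\rangle}{\eps^2},\qquad E\,\Xi_Q^2=4\pi^2+\frac{\|\psi_Q\|^2}{\eps^2}\lesssim1 .
\]
We may assume that $B:=E\|\U(y)-V\varphi_\theta\|^2$ is finite. The density vanishes on the boundary of $[0,1]^\A$. Integrating by parts in $\theta_Q$ for fixed $y$, we find $E[(\U(y)-V\varphi_\theta)\Xi_Q]=v_Q$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_Q\|v_Q\|^2\Big)^2=\Big[E\Big(\U(y)-V\varphi_\theta,\sum_Q\Xi_Qv_Q\Big)\Big]^2\lesssim B\sum_{Q,Q'}|(v_Q,v_{Q'})| .
\]
Now \eqref{e:diag} and \eqref{e:gram} give $B\gtrsim R$.

If $\A=\varnothing$, then $R\asymp\eps^2$. In this case we apply Step 3 to the single perturbation $g=c_1\eps\,dx$, for which $L^{-c}g=c_1\eps\mu^{-c}$. This completes the proof of (ii).

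The final assertion follows from (i), (ii) and \eqref{e:R2}.
\end{proof}

\begin{remark}
The radius of $G(f,\eps)$ is the natural one. Suppose that $\|V\varphi'-V\varphi\|^2\le\varrho^2:=\Lambda^2R(f,\eps)$ with $\Lambda\ge1$. Then \eqref{e:R2} and \eqref{e:R3} give $R(f',\eps)\lesssim\Lambda^{-s/\beta}\varrho^2$. So on a much larger ball the minimax error is much smaller than the radius. Up to constants, $R(f,\eps)^{1/2}$ is the largest radius on which the data give no substantial gain over the constant estimate $V\varphi$.
\end{remark}

\subsection{A posteriori error bounds}

The quantity $R(f,\eps)$ depends on the unknown input. If $\eps$ is known, it can be replaced by a function of the data. Put
\[
\hat\rho(\lambda)^2=\lambda^2+\sum_{Q\in\D}r_Q^{2s}\min\{|\hat m_Q|,\lambda r_Q^{-\beta}\}^2 .
\]

\begin{theorem}\label{t:post}
For all $f\in G_+$, $\eps>0$, $\eta\in G_1(\eps)$ and $\Lambda\ge1$,
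\[
\Pr\big\{\|\est-V\varphi\|>\hat\rho(\Lambda\eps)\big\}\lesssim\Lambda^{-s/\beta},\qquad E\hat\rho(\Lambda\eps)^2\lesssim\Lambda^2R(f,\eps).
\]
\end{theorem}

\begin{proof}
Define the number $\rho$ like $\hat\rho(\Lambda\eps)$, but with $m_Q$ in place of $\hat m_Q$. Then $|\hat\rho(\Lambda\eps)-\rho|\le\Delta$, and $\rho^2\asymp R(f,\Lambda\eps)$ by \eqref{e:R1}. The proof of Theorem~\ref{t:main}(i) bounds the expectation of the whole left side of \eqref{e:path}. With \eqref{e:R3} this gives
\[
E\big(\|\est-V\varphi\|+\Delta\big)^2\lesssim R(f,\eps)\lesssim\Lambda^{-s/\beta}\rho^2 .
\]
The event in the statement implies $\|\est-V\varphi\|+\Delta>\rho$. So the first claim follows from Markov's inequality. The second follows from $\hat\rho(\Lambda\eps)\le\rho+\Delta$ and \eqref{e:R3}.
\end{proof}

\section{Applications: sources of bounded mass and inversion of a compact operator}\label{s:appl}

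Let $G_+(M)=\{f\in G_+:f(X)\le M\}$. Let $G_\pm(M)$ be the set of signed measures with $|f|(X)\le M$.

\subsection{Comparison with affine estimates and least squares}

In this subsection $K=V=I$, so $s=\beta=2-d/2$ and $R(f,\eps)\asymp\eps^2(1+\#\A(f,\eps))$.

\begin{theorem}\label{t:rates}
There is $c>0$ such that, for $0<\eps\le cM$,
\begin{gather*}
\hat\sigma^2(G_+(M))\asymp\sigma^2(\est,G_+(M))\asymp M^2(\eps/M)^{8/(4+d)},\\
\hat\sigma_{\rm aff}^2(G_+(M))\asymp\hat\sigma_{\rm aff}^2(G_\pm(M))\asymp\hat\sigma^2(G_\pm(M))\asymp M^2(\eps/M)^{(4-d)/2}.
\end{gather*}
\end{theorem}

\begin{proof}
For $f\in G_+(M)$, the number of active cubes in $\D_j$ is at most $C\min\{2^{jd},(M/\eps)2^{-j\beta}\}$. Summing over $j$ gives
\[
\#\A(f,\eps)\lesssim(M/\eps)^{d/(d+\beta)}=(M/\eps)^{2d/(4+d)} .
\]
For $f=M|\Omega|^{-1}dx$, every cube $Q\subset\Omega$ with $r_Q^{d+\beta}\ge|\Omega|\eps/M$ is active, so this order is attained. The first line now follows from Theorem~\ref{t:main}.

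For the upper bounds in the second line, take the linear estimate $P_ty$ with $t=\eps/M$. By \eqref{e:ultra}, its bias on $G_\pm(M)$ is $\|\int_0^tP_uf\,du\|\lesssim Mt^{1-d/4}$. Its noise term is
\[
E\|P_t\eta\|^2\le\eps^2\int_\Omega\|P_t\delta_x\|^2dx\lesssim\eps^2t^{-d/2}.
\]
Both give the stated order.

For the lower bound on $G_\pm(M)$ we let the noise imitate the state, in the spirit of \cite{CCNT}. Take $x$ uniformly distributed in $\Omega$ and an independent fair sign, and put
\[
h=\pm\tfrac M2L^{-1}(P_{t_j}-I)\delta_x .
\]
This is the state of an input in $G_\pm(M)$. Moreover,
\[
E(h,\psi)^2=\frac{M^2}{4|\Omega|}\|L^{-1}(P_{t_j}-I)\psi\|^2\le\frac{M^2t_j^2}{4|\Omega|}\|\psi\|^2 .
\]
So we can choose $j$ with $r_j^2\asymp\eps/M$ such that the law of $h$ belongs to $G_1(\eps)$. Let the state be $h$, and let the noise be an independent copy $h'$. The observation $y=h+h'$ is symmetric in $h$ and $h'$. Hence every estimate satisfies
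\[
2E\|\U(y)-h\|^2=E\|\U(y)-h\|^2+E\|\U(y)-h'\|^2\ge\tfrac12E\|h-h'\|^2=E\|h\|^2 .
\]
By Lemma~\ref{l:spread}, $E\|h\|^2\gtrsim M^2r_j^{4-d}$, as required.

Finally, suppose that an affine estimate with linear part $U$ has worst-case error $\sigma$ on $G_+(M)$. Then its bias is at most $\sigma$ on this set, and $E\|U\eta\|^2\le\sigma^2$. Each input in $G_\pm(M)$ is a difference of two inputs in $G_+(M)$. So $Uy$ has bias at most $2\sigma$ on $G_\pm(M)$, and $\hat\sigma^2(G_\pm(M))\le5\sigma^2$. This gives the remaining lower bound.
\end{proof}

For $d=2$ the two orders are $\eps^{4/3}$ and $\eps$. For $d=3$ they are $\eps^{8/7}$ and $\eps^{1/2}$.

The cascade estimate is more accurate still when the input is concentrated. Let $\eps\le M$.
\begin{itemize}
\item If $f$ consists of $n$ point sources of total mass $M$, each $\D_j$ contains at most $n$ active cubes. So $R(f,\eps)\lesssim n\eps^2\log(2+M/\eps)$.
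\item If $d\ge2$, $f_1=0$ and $0\le f_0\le M$, then only $O(2^{j(d-1)})$ cubes of $\D_j$ carry mass, and $f(Q)\lesssim Mr_Q^{d-1}$. So $R(f,\eps)\lesssim M^2(\eps/M)^{6/(d+2)}$.
\end{itemize}

The usual way to use a sign constraint is nonnegative least squares. It does not give these results.

\begin{proposition}\label{p:ls}
Let $d\in\{2,3\}$, $f=0$ and $\eps>0$. Let $\tilde\varphi$ be the projection of $y$ onto the closure of $L^{-1}G_+$ in $H_0$. Then $E\|\tilde\varphi-\varphi\|$ is unbounded over the $H_0$-valued noises in $G_1(\eps)$.
\end{proposition}

\begin{proof}
Let $\phi_i$ be orthonormal eigenfunctions of $L$, with eigenvalues $\lambda_1\le\lambda_2\le\dots$. Take $x$ uniformly distributed in $\Omega$ and an independent fair sign. Then
\[
\eta=\pm\eps|\Omega|^{1/2}\sum_{i\le n}\phi_i(x)\phi_i
\]
belongs to $G_1(\eps)$. The projection onto a closed convex cone satisfies $(\eta,\psi)\le\|\tilde\varphi\|\,\|\psi\|$ for every $\psi$ in the cone. Take $\psi=L^{-1}\delta_x$, whose norm is bounded. When the sign is positive, we get $\|\tilde\varphi\|\gtrsim\eps\sum_{i\le n}\phi_i(x)^2/\lambda_i$. Hence
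\[
E\|\tilde\varphi\|\gtrsim\eps\sum_{i\le n}\lambda_i^{-1}.
\]
Comparison with the Dirichlet Laplacian on a cube inside $\Omega$ gives $\lambda_i\lesssim i^{2/d}$. So the sum diverges as $n\to\infty$.
\end{proof}

\subsection{Inversion and differentiation without a noise level}

We return to general $a$ and $b$. For $b>1$ the cascade estimate inverts the compact operator $K$. For $d=1$ and $a=1/2$, the norm $\|V\cdot\|$ is equivalent to the $H^1$ norm, so $V^{-1}\est$ recovers $\varphi$ together with its derivative. For this class of signals it is a stochastic differentiator of the kind proposed for future work in \cite{ZN}.

The ellipsoidal noise set of \cite{ZN} bounds the trace of the correlation operator. The same estimate has the optimal order for such a bound too.

\begin{corollary}
For every $f\in G_+(M)$ and every $\eta\in H_0$,
\[
\|\est-V\varphi\|\lesssim\|\eta\|+M^{1-s/\beta}\|\eta\|^{s/\beta}.
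\]
Over $G_+(M)$ and all zero-mean noises with $E\|\eta\|^2\le\gamma^2$, where $0<\gamma\le M$, its worst-case mean-squared error has order $M^2(\gamma/M)^{2s/\beta}$. No estimate attains a smaller order.
\end{corollary}

\begin{proof}
Since $F$ is a Schwartz function, the spectral theorem gives $\sum_jr_j^{4b}\|L^bJ_{r_j}\eta\|^2\lesssim\|\eta\|^2$. With \eqref{e:bessel} this yields
\[
n_*^2+\sum_Qr_Q^{2\beta}n_Q^2\lesssim\|\eta\|^2 .
\]
Also $\sum_{Q\in\D_j}m_Q^2\le\kappa^2M^2$. Split the sum in \eqref{e:path} at the side length $r\in(0,1]$. This bounds the squared error by $C(r^{2s-2\beta}\|\eta\|^2+r^{2s}M^2)$. For $\eta\ne0$ choose $r^\beta=\min\{1,\|\eta\|/M\}$, and for $\eta=0$ let $r\to0$. This gives the first claim. Jensen's inequality then gives the upper bound in mean square.

For the lower bound, compare the inputs $M\delta_x$ and $MP_{t_j}\delta_x$, which both lie in $G_+(M)$. Let $g$ be their difference. By Lemma~\ref{l:spread} we can choose $j$ with $Mr_j^\beta\asymp\gamma$ and $\|L^{-b}g\|\le\gamma$. Take $\eta=\pm L^{-b}g/2$ with a fair sign. Under either input, the midpoint of the two noiseless observations is observed with probability $1/2$. So every estimate has mean-squared error at least $\|L^{-a}g\|^2/8\gtrsim M^2r_j^{2s}$ at one of them.
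\end{proof}

\section{Conclusion}\label{s:concl}

For Neumann problems, a sign condition on the inputs replaces both a bound on their size and any knowledge of the noise beyond second moments. One explicit estimate attains the order of the Gaussian local minimax error at every nonnegative input (Theorem~\ref{t:main}), and its error can be bounded from the data (Theorem~\ref{t:post}). Both the nonlinearity of the estimate and the sign condition are necessary for the resulting rates (Theorem~\ref{t:rates}).

All optimality statements hold up to constants, which we have not tried to optimise. They cover observation operators with $b<1+d/4$. For stronger smoothing, such as the Gaussian kernel in the numerical example of \cite{ZN}, the proof of Lemma~\ref{l:spread} breaks down, and we do not determine the local minimax error. That case, and observations on a part of the domain, are left open.

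\end{document}
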